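# Worst-Case Bernoulli Traffic for an Entire Output-Queued Switch

Claude

*Autonomous unpublished manuscript*

***Abstract*—We identify worst-case traffic patterns for performance measures that involve all the outputs of a nonblocking switch with output queueing. Among all Bernoulli patterns on a $K\times L$ switch with input loads at most $\lambda\le1$ and output loads at most $K\lambda/L$, uniform traffic stochastically maximizes the longest queue, the total memory occupancy and the cumulative loss in equal dedicated buffers. It also stochastically minimizes the time to the first overflow of a shared memory. These comparisons hold for every switch size and horizon, and their simplest case is the van der Waerden permanent inequality. For a finite shared memory with random tail drop, equal input loads and arbitrary fixed output loads, input-independent addressing maximizes the mean and the positive exponential moments of the number of lost cells, even when the routing may adapt to the past.**

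***Index Terms*—Crossbar switches, Lorentzian polynomials, majorization, output queueing, shared memory, stochastic orderings.**

## I. Introduction

Switch buffers are commonly dimensioned under uniform Bernoulli traffic [3], [4], although an operator controls at best the loads on the ports. Liew and Lee [5] raised the issue of guaranteeing performance from these loads alone. Kim and Makowski [1], [2] used majorization to find the best and worst load assignments for *one* output queue, in the convex increasing ordering. They noted that their extremizers in general depend on the output, and obtained simultaneous ones by assuming that addressing is *input independent*, i.e., that all inputs use the same destination probabilities.

Bounds on single queues do not settle the design problem. Overflow of a shared memory depends on all the queues jointly, and their dependence changes with the traffic matrix. In this paper we compare entire switches, and show that input-independent addressing is the worst case in three settings.

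**A)** If input loads are at most $\lambda$ and output loads are at most $K\lambda/L$, uniform traffic minimizes the probability that the longest queue and the total occupancy stay below arbitrary time-varying barriers. The same holds for the cumulative loss in equal dedicated buffers (Theorem 3).

**B)** For a finite shared memory with random tail drop, equal input loads and arbitrary fixed output loads, input-independent addressing maximizes the mean and the positive exponential moments of the loss. The competing routing matrices may be chosen adaptively (Theorem 4).

**C)** For arbitrary loads and infinite buffers, averaging the rows of the traffic matrix increases the occupancy of every group of outputs in the convex increasing ordering (Theorem 5).

The first result is of a different nature from the one-dimensional theory. In a fully loaded $K\times K$ switch, the probability that no two cells collide in the first slot is the permanent of the traffic matrix. For this single event, A) is van der Waerden's conjecture, proved by Egorychev [7] and Falikman [8]. Moreover, A) does not extend to all increasing Schur-convex functions of the queue sizes (Section IV).

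We rely on Gurvits's extension of the permanent inequality [9] and on the Lorentzian polynomials of Brändén and Huh [10]. The one-slot case of Theorem 1 below follows quickly from these two works; see [15] for recent results on the one-slot extremal problem. Over several slots one cannot make the slots uniform one at a time, because the remaining slots destroy the symmetry between outputs. We treat all slots in one polynomial, and represent the dynamics, including the shared memory constraint, as a single-commodity flow. Results B) and C) use Hoeffding's averaging argument [6]. For B), where admissions depend on the state, we also propagate a property of value functions through the dynamics, in the manner surveyed in [12]. To our knowledge, A)–C) are new.

We write $|x|$ for the sum of the entries of $x$, and $e_i$ for the unit vectors. Operations on vectors are componentwise. We write $x\prec_w\mu$ if, for every $j$, the $j$ largest components of $x$ have sum at most that of the $j$ largest components of $\mu$ [13]. The strong and convex increasing orderings are denoted by $\le_{st}$ and $\le_{icx}$. A set $\mathcal J\subset\mathbb N^m$ is *M-convex* [11] if, whenever $\alpha,\beta\in\mathcal J$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in\mathcal J$. All elements of such a set have the same sum.

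## II. The Main Results

This section contains two generic results, which are applied to switches in Section IV.

A *routing matrix* is a $K\times L$ matrix whose rows are probability vectors. It is *balanced* if all its column sums equal $K/L$. Fix integers $n_1,\dots,n_T$ in $\{0,\dots,K\}$ and routing matrices $R_t=(r_{tk\ell})$, $t=1,\dots,T$. Independently for each $t$, choose a uniformly random set of $n_t$ rows, and let each chosen row $k$ independently select column $\ell$ with probability $r_{tk\ell}$. Let $\xi_t^\ell$ count the selections of column $\ell$.

We denote the law of $\xi=(\xi_t^\ell)$ by $\mathbf P_R$, and by $\mathbf P_*$ when every $r_{tk\ell}$ equals $1/L$. A subset of $\mathbb N^{T\times L}$ is *symmetric* if it is invariant under permuting the index $\ell$, the same permutation being used for all $t$.

**Theorem 1:** If $R_1,\dots,R_T$ are balanced and $\mathcal J\subset\mathbb N^{T\times L}$ is symmetric and M-convex, then

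$$\mathbf P_R[\xi\in\mathcal J]\ \ge\ \mathbf P_*[\xi\in\mathcal J]. \tag{1}$$

Lorentzian polynomials form a class of homogeneous polynomials with nonnegative coefficients, which includes zero. We need only the following facts about them.

- **(L1)** If $\mathcal J$ is M-convex, then $\sum_{\alpha\in\mathcal J}z^\alpha/\alpha!$ is Lorentzian [10, Th. 3.10].
- **(L2)** The class is closed under partial differentiation and under linear substitutions with nonnegative coefficients [10, Th. 2.10, Cor. 2.11].
- **(L3)** If $g$ is Lorentzian of degree $K$ in $K$ variables and $g(x)\ge c\,x_1\cdots x_K$ for all $x>0$, then the coefficient of $x_1\cdots x_K$ in $g$ is at least $c\kappa$, where $\kappa\equiv K!/K^K$. This is [9, Th. 3.5], combined with [10, Th. 2.30].

We first extend (L3) to $T$ blocks of variables $x_t=(x_{t1},\dots,x_{tK})$. For a polynomial $G$ in these variables, let $G_0$ be the sum of its terms that have degree $K$ in every block. This part need not be Lorentzian when $G$ is.

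**Lemma 1:** Let $G$ be Lorentzian of degree $KT$, with $G_0(x)\ge c\prod_{t,k}x_{tk}$ for all $x>0$. Then the coefficient of $\prod_{t,k}x_{tk}$ in $G$ is at least $c\kappa^T$.

*Proof:* We use induction on $T$, the case $T=1$ being (L3). Fix positive vectors $x_1,\dots,x_{T-1}$. By (L2), the polynomial $G(s_1x_1,\dots,s_{T-1}x_{T-1},x_T)$ is Lorentzian in $(s,x_T)$. Differentiating $K$ times in each $s_t$ and setting $s=0$ gives $(K!)^{T-1}G_0(x_1,\dots,x_T)$. Hence $G_0$ is Lorentzian as a polynomial in $x_T$ alone.

The coefficient of $x_{T1}\cdots x_{TK}$ in this polynomial is $G'_0(x_1,\dots,x_{T-1})$, where

$$G'\equiv\partial_{x_{T1}}\cdots\partial_{x_{TK}}G\,\big|_{x_T=0}.$$

Thus (L3) yields $G'_0\ge c\kappa\prod_{t<T}\prod_kx_{tk}$. Since $G'$ is Lorentzian of degree $K(T-1)$, the induction hypothesis applies to it. □

*Proof of Theorem 1:* We may assume $\mathbf P_*[\xi\in\mathcal J]>0$, so that the elements of $\mathcal J$ have sum $n_1+\dots+n_T$. Appending constant coordinates preserves M-convexity. Therefore

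$$h(z,w)\equiv\sum_{\alpha\in\mathcal J}\ \prod_{t=1}^T\frac{z_t^{\alpha_t}}{\alpha_t!}\,\frac{w_t^{K-n_t}}{(K-n_t)!} \tag{2}$$

is Lorentzian of degree $KT$. So is the polynomial $G(x)$ obtained from it by substituting

$$z_{t\ell}=\sum_kr_{tk\ell}\,x_{tk},\qquad w_t=\sum_kx_{tk}. \tag{3}$$

Its part $G_0$ comes from the part $h_0$ of (2) in which $|\alpha_t|=n_t$ for all $t$.

For such an $\alpha$, consider the $t$th factor in (2). Its coefficient of $x_{t1}\cdots x_{tK}$ is a sum over all ways of choosing $n_t$ rows and assigning them to columns with counts $\alpha_t$. Each term is the product of the corresponding routing probabilities, so the coefficient equals $\binom K{n_t}\mathbf P_R[\xi_t=\alpha_t]$.

At $x=\mathbf 1$, balance gives $z_{t\ell}=K/L$ and $w_t=K$. The same factor then has the value $\kappa^{-1}\binom K{n_t}\mathbf P_*[\xi_t=\alpha_t]$. With $C\equiv\prod_t\binom K{n_t}$, we obtain

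$$\Big[\prod_{t,k}x_{tk}\Big]G=C\,\mathbf P_R[\xi\in\mathcal J],\qquad G_0(\mathbf 1)=C\kappa^{-T}\,\mathbf P_*[\xi\in\mathcal J]. \tag{4}$$

By the symmetry of $\mathcal J$, the derivative $\partial h_0/\partial z_{t\ell}$ at the point $z_{t\ell}=K/L$, $w_t=K$ does not depend on $\ell$. Since the rows of $R_t$ sum to one, (3) shows that $\partial_{x_{tk}}G_0(\mathbf 1)$ does not depend on $k$. Euler's identity in the block $x_t$ then gives

$$\partial_{x_{tk}}G_0(\mathbf 1)=G_0(\mathbf 1)\qquad\text{for all } t,k.$$

Hence $G_0/G_0(\mathbf 1)$ is the generating function of a random vector whose components all have mean one. By Jensen's inequality, $G_0(x)\ge G_0(\mathbf 1)\prod_{t,k}x_{tk}$ for $x>0$. Lemma 1 and (4) now give (1). □

For unbalanced loads we use the following form of Hoeffding's argument.

**Lemma 2:** Let $a_1,\dots,a_K$ be probability vectors on a finite set $E$, and let $0\le m\le K$. Choose $m$ of them uniformly without replacement, draw one element independently from each, and let $\alpha\in\mathbb N^E$ be the vector of counts. Suppose that the function $V$ satisfies

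$$\sum_{i,j\in E}\delta_i\delta_jV(\beta+e_i+e_j)\ge0\quad\text{whenever }\beta\in\mathbb N^E,\ |\beta|=m-2,\ \sum_i\delta_i=0. \tag{5}$$

Then $\mathbf E[V(\alpha)]$ does not decrease when every $a_k$ is replaced by $\frac1K\sum_ja_j$.

*Proof:* Replace $a_1$ and $a_2$ by their midpoint, and set $\delta=(a_1-a_2)/2$. The total contribution of the subsets containing at most one of these two vectors is unchanged. The contribution of a subset containing both increases by a nonnegative combination of the sums in (5).

Now, among the maximizers of $\mathbf E[V(\alpha)]$ with $\sum_ka_k$ prescribed, take one for which $\sum_k\|a_k\|_2^2$ is least. By the preceding observation, applied to each pair, its vectors are all equal. □

The next theorem establishes (5) for the value functions of a finite shared memory. Fix an integer $B\ge1$, a probability vector $r$ on $\{1,\dots,L\}$ and a scalar $\theta\ge1$. For functions on $\mathcal X\equiv\{x\in\mathbb N^L:|x|\le B\}$, define the departure and arrival operators

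$$(\mathsf DV)(x)\equiv V([x-\mathbf 1]^+),\qquad(\mathsf AV)(x)\equiv\begin{cases}\sum_\ell r_\ell V(x+e_\ell),&|x|<B,\\[2pt]\theta V(x),&|x|=B.\end{cases}$$

With the convention $e_0\equiv0$, let $\mathcal C$ be the class of functions $V:\mathcal X\to\mathbb R_+$ with the following properties:

- **(C1)** $V$ is nondecreasing.
- **(C2)** $\sum_\ell r_\ell V(x+e_\ell)\le\theta V(x)$ for $|x|\le B-1$.
- **(C3)** The matrix $H_V(x)\equiv\big(V(x+e_i+e_j)\big)_{i,j=0}^L$ is positive semidefinite for $|x|\le B-2$.

**Theorem 2:** The class $\mathcal C$ contains the constant function $1$, and for every $V$ in $\mathcal C$:

1) $\mathsf DV$ belongs to $\mathcal C$;
2) $\mathsf AV$ belongs to $\mathcal C$.

*Proof—Claim 1:* The assertion on the constant function is clear, as is (C1) for $\mathsf DV$. Put $y=[x-\mathbf 1]^+$. Since $(\mathsf DV)(x+e_\ell)\le V(y+e_\ell)$, property (C2) is inherited.

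For (C3), let $\pi(i)=i$ if $i\ge1$ and $x_i\ge1$, and let $\pi(i)=0$ otherwise. Then

$$[x+e_i+e_j-\mathbf 1]^+=y+e_{\pi(i)}+e_{\pi(j)},$$

except when $i=j\ge1$ and $x_i=0$. In that case the left side is $y+e_i$ and the right side is $y$. Thus $H_{\mathsf DV}(x)$ is the sum of the matrix $\big(H_V(y)_{\pi(i)\pi(j)}\big)$ and a diagonal matrix with entries $0$ or $V(y+e_i)-V(y)\ge0$. Both are positive semidefinite.

*Claim 2:* For $|x|\le B-2$, the inequality $(\mathsf AV)(x)\le(\mathsf AV)(x+e_i)$ and property (C2) for $\mathsf AV$ follow by averaging the same properties of $V$ at the points $x+e_\ell$. For $|x|=B-1$, we have

$$(\mathsf AV)(x)\le\theta V(x)\le\theta V(x+e_i)=(\mathsf AV)(x+e_i),$$

and (C2) holds for $\mathsf AV$ with equality.

For $|x|\le B-3$, we have $H_{\mathsf AV}(x)=\sum_\ell r_\ell H_V(x+e_\ell)$. There remains the case $|x|=B-2$. Let $H$ be the submatrix of $H_V(x)$ on the indices $1,\dots,L$, and put $v=\sum_\ell r_\ell V(x+e_\ell)$. Then

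$$H_{\mathsf AV}(x)=\begin{pmatrix}v&r^{\top}H\\Hr&\theta H\end{pmatrix}.$$

Its quadratic form at $(u_0,u)$ equals

$$\theta\Big(u+\frac{u_0}\theta r\Big)^{\!\top}H\Big(u+\frac{u_0}\theta r\Big)+u_0^2\Big(v-\frac{r^\top Hr}\theta\Big).$$

The first term is nonnegative by (C3). Averaging (C2) over the points $x+e_\ell$ gives $r^\top Hr\le\theta v$, so the second term is nonnegative as well. □

## III. The Switch and Its Buffers

The switch has $K$ inputs and $L$ outputs, and is initially empty. A *traffic pattern* $\Lambda$ is a sequence of nonnegative $K\times L$ matrices $\Lambda_1,\Lambda_2,\dots$ with row sums at most one. In slot $t$, input $k$ receives a cell for output $\ell$ with probability $\Lambda_t(k,\ell)$, and receives no cell with the remaining probability. Arrivals are independent across inputs and slots.

The row sums and column sums of $\Lambda_t$ are the *input loads* and *output loads*. The model of [1] is the case $\Lambda_t(k,\ell)=\lambda_kr_{k\ell}$.

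Let $\xi_t\in\mathbb N^L$ count the arrivals of slot $t$ by destination, and put $N_t\equiv|\xi_t|$. Each nonempty output queue sends one cell per slot. Let $Q_t\in\mathbb N^L$ be the vector of queue sizes after the arrivals of slot $t$, and let $Z_t\in\mathbb N^L$ count the cells lost up to then. We consider three buffer arrangements.

*Infinite buffers:* No cell is lost, and

$$Q_t=[Q_{t-1}-\mathbf 1]^++\xi_t. \tag{6}$$

*Dedicated buffers of size $b$:* Each component of the right side of (6) is truncated at $b$, and the excess is lost. In terms of $W_t\equiv Q_t+Z_t$, this reads

$$W_t=\max(W_{t-1}-\mathbf 1,Z_{t-1})+\xi_t,\qquad Z_t=\max(Z_{t-1},W_t-b\mathbf 1). \tag{7}$$

*Shared memory of size $B$ with random tail drop:* With $y=[Q_{t-1}-\mathbf 1]^+$, exactly $\min(N_t,B-|y|)$ of the new cells are admitted, and the others are lost. The admitted cells are chosen uniformly at random, without regard to their destinations.

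Suppose that all input loads equal $\lambda$, so that $\Lambda_t=\lambda R_t$ for routing matrices $R_t$. The law of $(N_t)$ then does not depend on the routing. Given $N_t=n_t$ for $t\le T$, the sets of active inputs are independent and uniformly distributed, and $\xi$ has the law $\mathbf P_R$ of Section II.

## IV. Comparison Results and Multidimensional Bounds

**Problem A:** For $0<\lambda\le1$, call a pattern *$\lambda$-admissible* if in every slot the input loads are at most $\lambda$ and the output loads are at most $K\lambda/L$. For a square switch, this says that no port has load above $\lambda$. We seek the worst such pattern. Let $U$ be the uniform pattern, all of whose entries equal $\lambda/L$.

**Theorem 3:** Let $\Lambda$ be $\lambda$-admissible. Fix $T\ge1$, a vector $\mu\in\mathbb N^L$, and barriers $b_t,B_t,c_t\in\mathbb N\cup\{\infty\}$.

1) With infinite buffers, the event

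$$\Big\{\max_\ell Q_t^\ell\le b_t\ \text{ and }\ |Q_t|\le B_t\ \text{ for all }t\le T;\quad Q_T\prec_w\mu\Big\} \tag{8}$$

is at least as likely under $\Lambda$ as under $U$.

2) With dedicated buffers of size $b$, the event

$$\big\{|Z_t|\le c_t\ \text{ for all }t\le T\big\} \tag{9}$$

is at least as likely under $\Lambda$ as under $U$.

The condition involving $\mu$ can be removed by taking $\mu=KT\,\mathbf 1$.

*Proof:* We first reduce to exact loads. Let $u$ and $v$ be the vectors by which the row and column sums of $\Lambda_t$ fall short of $\lambda$ and $K\lambda/L$. They have the same sum. If this sum is positive, adding $uv^\top/|u|$ to $\Lambda_t$ makes all the loads exact.

The enlarged pattern can be coupled with the original one by giving extra cells to idle inputs. By (6) and (7), the events (8) and (9) are decreasing in $\xi$. We may therefore assume that $\Lambda_t=\lambda R_t$ with $R_t$ balanced.

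Condition on $N_t=n_t$ for $t\le T$, and put $a_t=n_1+\dots+n_t$. By Theorem 1, it suffices to find a symmetric M-convex set that agrees with the given event on the arrays $\alpha$ satisfying

$$|\alpha_t|=n_t,\qquad t=1,\dots,T. \tag{10}$$

For an arbitrary $\alpha\in\mathbb N^{T\times L}$, define a *schedule* to consist of contents $q_t\in\mathbb N^L$ and discards $d_t\in\mathbb N^L$ for $t\le T$, and services $\sigma_t\in\{0,1\}^L$ for $t<T$, such that

$$\sigma_t\le q_t,\qquad q_t+d_t=q_{t-1}-\sigma_{t-1}+\alpha_t,\qquad q_0=\sigma_0=0.$$

A schedule may thus idle or discard at will. Call it *feasible* if $q_T\prec_w\mu$ and

$$q_t\le b_t\mathbf 1,\qquad\sum_{s\le t}|d_s|\le c_t\quad(1\le t\le T),\qquad\sum_{s<t}|\sigma_s|\ge a_t-B_t\quad(2\le t\le T). \tag{11}$$

Let $\mathcal J$ be the set of $\alpha$ with $|\alpha|=a_T$ that admit a feasible schedule. This set is symmetric.

Feasible schedules correspond to nonnegative integer flows in the following network. Node $u_{t\ell}$ has supply $\alpha_t^\ell$, one sink absorbs $a_T$ units, and flow is conserved at all other nodes.

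- An arc $u_{t\ell}\to v_{t\ell}$ of capacity $b_t$ carries $q_t^\ell$. For $t<T$, an uncapacitated arc $v_{t\ell}\to u_{t+1,\ell}$ carries $q_t^\ell-\sigma_t^\ell$.
- For $t<T$, an arc $v_{t\ell}\to p_t$ of capacity one carries $\sigma_t^\ell$. There is a chain $p_1\to\dots\to p_{T-1}\to\text{sink}$, in which the arc leaving $p_t$ has lower bound $[a_{t+1}-B_{t+1}]^+$.
- An uncapacitated arc $u_{t\ell}\to p'_t$ carries $d_t^\ell$. There is a chain $p'_1\to\dots\to p'_T\to\text{sink}$, in which the arc leaving $p'_t$ has capacity $c_t$.
- For $1\le j\le\max_i\mu_i$, there are arcs $v_{T\ell}\to g_j$ of capacity one, and an arc $g_j\to\text{sink}$ of capacity $\#\{i:\mu_i\ge j\}$. By the Gale–Ryser theorem [13, Ch. 7], these arcs can carry $q_T$ if and only if $q_T\prec_w\mu$.

M-convexity of $\mathcal J$ now follows from a standard path argument [11]. Let $f$ and $f'$ be feasible flows for $\alpha$ and $\alpha'$, and suppose $\alpha_i>\alpha'_i$ at a supply node $i$. Decomposing $f-f'$ into paths and cycles gives a path from $i$ to a supply node $j$ with $\alpha_j<\alpha'_j$. This path uses arcs with $f>f'$ forward and arcs with $f<f'$ backward. Moving $f$ one unit toward $f'$ along it respects all the bounds, and produces a flow for $\alpha-e_i+e_j$.

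*Claim 1:* We may assume $n_1\le B_1$, since otherwise (8) is impossible under both patterns. Take $c_t=0$ in (11), so that nothing is discarded. Under (10) we have $|q_t|=a_t-\sum_{s<t}|\sigma_s|$, and the last condition in (11) says that $|q_t|\le B_t$.

Since $q_t-\sigma_t\ge[q_t-\mathbf 1]^+$, induction shows that every such schedule satisfies $q_t\ge Q_t$, where $Q_t$ is given by (6) with $\xi=\alpha$. The schedule that serves every nonempty queue attains equality. Hence, under (10), $\alpha$ belongs to $\mathcal J$ if and only if (8) holds.

*Claim 2:* Take $b_t=b$, $B_t=\infty$ and $\mu=KT\,\mathbf 1$. The actual operation of the switch is a schedule, and it is feasible when (9) holds.

Conversely, for a feasible schedule put $z_t=\sum_{s\le t}d_s$ and $w_t=q_t+z_t$. Then

$$w_t\ge\max(w_{t-1}-\mathbf 1,z_{t-1})+\alpha_t,\qquad z_t\ge\max(z_{t-1},w_t-b\mathbf 1).$$

Comparison with (7) gives $w_t\ge W_t$ and $z_t\ge Z_t$ by induction. Thus $|Z_t|\le c_t$ for all $t\le T$, and (9) holds. □

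**Corollary 1:** Let $\Lambda$ be $\lambda$-admissible.

1) Consider a memory that holds at most $B$ cells in all and at most $b$ cells per output, and that loses cells only when a limit would be exceeded. The time $\tau$ of its first loss satisfies $\tau(U)\le_{st}\tau(\Lambda)$.

2) With infinite buffers, for every $t$ and every $a\in\mathbb N$, each of

$$\max_\ell Q_t^\ell,\qquad|Q_t|,\qquad\sum_\ell[Q_t^\ell-a]^+ \tag{12}$$

is stochastically largest under $U$. So are the running maxima of the first two. If $\Lambda_t$ is constant in $t$ and $K\lambda<L$, the comparisons for (12) also hold in steady state.

3) With dedicated buffers of size $b$, we have $|Z_t|(\Lambda)\le_{st}|Z_t|(U)$ for every $t$.

*Proof:* Until its first loss, the memory in Claim 1 follows (6). Hence $\{\tau>T\}$ is an event of the form (8). In Claim 2, the last quantity in (12) is at most $c$ if and only if $Q_t\prec_w(a+c,a,\dots,a)$, and the other finite-time assertions are immediate from (8). Under the stability condition, Loynes's construction [14] shows that the vector $Q_t$ converges in distribution, and $\le_{st}$ passes to the limit. Claim 3 is a special case of (9). □

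Taking $K=L$, $\lambda=1$, $T=1$ and $b_1=1$ in (8) gives $\operatorname{per}\Lambda_1\ge K!/K^K$ for every doubly stochastic matrix $\Lambda_1$.

Theorem 3 cannot be strengthened to a comparison of all increasing Schur-convex functions, even at light load. Let $K=18$ and $L=3$. Give twelve inputs the row $(\lambda/2,\lambda/2,0)$ and six inputs the row $(0,0,\lambda)$. This pattern is $\lambda$-admissible, and the event $\{(12,6,0)\prec_wQ_1\}$ has probability $\lambda^{18}/2048$. Under $U$ its probability is at most

$$\lambda^{18}\,\frac6{3^{18}}\sum_{i=0}^6\binom{18}i=\lambda^{18}\,\frac{187080}{387420489}<\frac{\lambda^{18}}{2048}.$$

**Problem B:** We now seek the routing that maximizes the losses of a finite shared memory. Theorem 3 controls only the first of these losses, since later admissions depend on the state.

Each input is active with probability $\lambda$, independently across inputs and slots. The output loads are fixed at $K\lambda r_\ell$, for an arbitrary probability vector $r$. An *adaptive routing* chooses $R_t$ as a function of the history before slot $t$, subject to

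$$\frac1K\sum_kr_{tk\ell}=r_\ell,\qquad\ell=1,\dots,L. \tag{13}$$

Let $\bar Z_t$ denote the losses under input-independent addressing, where every row of every $R_t$ equals $r$.

**Theorem 4:** For a shared memory with random tail drop, equal input loads and any adaptive routing satisfying (13),

$$\mathbf E\big[\theta^{|Z_T|}\big]\le\mathbf E\big[\theta^{|\bar Z_T|}\big]\quad(\theta\ge1),\qquad\mathbf E|Z_T|\le\mathbf E|\bar Z_T|,\qquad T=1,2,\dots \tag{14}$$

*Proof:* Condition on $N_t=n_t$ for $t\le T$. Define

$$V_T\equiv1,\qquad V_{t-1}\equiv\mathsf D\mathsf A^{n_t}V_t,\qquad t=T,\dots,1.$$

By Theorem 2, every $V_t$ belongs to $\mathcal C$.

Given also the history before slot $t$, put $y=[Q_{t-1}-\mathbf 1]^+$ and $m=\min(n_t,B-|y|)$. Exactly $n_t-m$ cells are lost in slot $t$. The admitted cells come from a uniformly random set of $m$ inputs, and their destinations are drawn independently from the corresponding rows of $R_t$.

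If $|\beta|=m-2$, then $|y+\beta|\le B-2$. Hence (C3) shows that $\alpha\mapsto V_t(y+\alpha)$ satisfies (5) with $E=\{1,\dots,L\}$. Let $M$ be multinomial with parameters $m$ and $r$. Lemma 2 and (13) give

$$\mathbf E\big[\theta^{n_t-m}V_t(Q_t)\,\big|\,\text{history}\big]\le\theta^{n_t-m}\,\mathbf E[V_t(y+M)]=(\mathsf A^{n_t}V_t)(y)=V_{t-1}(Q_{t-1}),$$

with equality under input-independent addressing.

Thus $\theta^{|Z_t|}V_t(Q_t)$ is a supermartingale, and it is a martingale under input-independent addressing. Both processes start at $V_0(0)$. Averaging over $(n_t)$ proves the first inequality in (14). Subtracting one, dividing by $\theta-1$ and letting $\theta\downarrow1$ proves the second. □

In particular, the long-run cell loss probability computed under input-independent addressing bounds that of every such routing, and the bound is attained. When the output loads are also equal, the extremal pattern is again $U$. Theorem 4 does not assert an ordering in $\le_{st}$, and it does not cover unequal input loads or policies that push out stored cells.

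The proofs of Theorems 3 and 4 condition on the numbers of arrivals. Their comparisons therefore remain valid when $(N_t)$ has an arbitrary joint law, the same in both systems, so the aggregate traffic may be bursty. What is required is that, given these numbers, the active sets be independent and uniformly distributed, and in Theorem 3 that the routing matrices be balanced.

**Problem C:** Finally, we place no restriction on the loads. For a pattern $\Lambda$, let $\bar\Lambda_t$ be the matrix each of whose rows is the average of the rows of $\Lambda_t$. It has the same output loads as $\Lambda_t$.

The analogue of Theorem 3 with $\bar\Lambda$ in place of $U$ is false. For example, let three fully loaded inputs address output 1, and let a fourth address output 2. The event $\{\max_\ell Q_1^\ell\le2\}$ is impossible under $\Lambda$, but not under $\bar\Lambda$. The convex increasing ordering does survive, and the worst case found in [1] for one output extends to every group of outputs at once.

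**Theorem 5:** With infinite buffers, for every pattern $\Lambda$, every $T\ge1$ and every $S\subset\{1,\dots,L\}$,

$$\sum_{\ell\in S}Q_T^\ell(\Lambda)\ \le_{icx}\ \sum_{\ell\in S}Q_T^\ell(\bar\Lambda).$$

*Proof:* Let $\varphi$ be convex and increasing. It suffices to replace one matrix $\Lambda_t$ by $\bar\Lambda_t$, with the arrivals in all other slots held fixed. We apply Lemma 2 with $m=K$ and $E=\{0,1,\dots,L\}$, where $0$ records an idle input. Let $V$ be $\varphi(\sum_{\ell\in S}Q_T^\ell)$, viewed as a function of the counts in slot $t$.

By (6),

$$Q_T^\ell=\max_{1\le u\le T}\big(\xi_u^\ell+\dots+\xi_T^\ell-(T-u)\big).$$

As a function of $\xi_t^\ell$, this has nondecreasing increments in $\{0,1\}$. Fix $\beta$ as in (5), and let $s$ be the value of $\sum_{\ell\in S}Q_T^\ell$ at $\beta$. Let $\epsilon_i\in\{0,1\}$ be the increase in this sum caused by adding $e_i$, so that $\epsilon_i=0$ for $i\notin S$.

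Then $V(\beta+e_i+e_j)\ge\varphi(s+\epsilon_i+\epsilon_j)$, with equality for $i\ne j$. If $\sum_i\delta_i=0$, it follows that

$$\sum_{i,j}\delta_i\delta_jV(\beta+e_i+e_j)\ \ge\ \big(\varphi(s+2)-2\varphi(s+1)+\varphi(s)\big)\Big(\sum_i\delta_i\epsilon_i\Big)^2\ \ge\ 0,$$

which is (5). □
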